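# A short proof of a sufficient condition for self-concordance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Den Hertog, Jarre, Roos and Terlaky showed that a convex $C^3$ function which is compatible, with constant $\beta$, with the logarithmic barrier of the positive orthant gives rise to two $(1+\frac13\beta)$-self-concordant barrier functions. We give a short proof of this result, with the smaller constant $1+\beta/(3\sqrt3)$. The proof factors a quadratic Taylor polynomial and applies the arithmetic–geometric mean inequality once. For $\beta\leqslant3$, Hadamard's determinant inequality reduces the constant to the known value 1. We also recover the applications to dual geometric, extended entropy and reformulated $l_p$-programming.

*Keywords:* Interior-point method; Barrier function; Self-concordance; Compatibility; Hadamard's inequality

## 1. Introduction

To apply the complexity theory of Nesterov and Nemirovsky [8] to a convex program, one has to verify that its barrier function is self-concordant. A convenient test was given by den Hertog, Jarre, Roos and Terlaky [2, Lemma 2]. It concerns the functions

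$$\varphi(x):=f(x)-\sum_{i=1}^n\ln x_i,\qquad \psi(\nu,x):=-\ln\big(\nu-f(x)\big)-\sum_{i=1}^n\ln x_i,$$

which arise when a convex function $f$ on the positive orthant is an objective or a constraint, respectively. Both are self-concordant if the third derivative of $f$ is bounded by the second as in (1) below. The purpose of this note is to simplify the proof.

Several versions of the test are in the literature. Glineur [3] improved its constants, and Boyd and Vandenberghe [1, Section 9.6 and the exercises of Chapter 9] treat the case $n=1$, $\beta=3$. Results for cone-valued functions are in [8, Proposition 5.1.7] and [7, Theorem 5.4.4], and a version on manifolds is in [5].

The proofs known to us have two stages. First the barrier is differentiated three times by the chain rule and the terms are estimated separately. In the setting of [2] this gives the bound

$$\beta a^2c+3a^2b+2b^3+2c^3$$

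for the third derivative of $\psi$, the second derivative being $a^2+b^2+c^2$. Then this cubic has to be bounded on the unit sphere. In [2] that is done through an inequality of degree six, whose verification is only indicated. The shortest treatment we know takes $\beta=3$ and rewrites the cubic on the sphere as $(b+c)\big(3-(b+c)^2\big)$, which is then maximized (cf. [1,7]).

Our proof needs neither stage. Along a line, the quadratic Taylor polynomial of $\nu-f(x)$ splits into real linear factors. Up to third order, $\psi$ is therefore a barrier for *linear* constraints plus one error term. The hypothesis bounds this term by a multiple of a product of three numbers whose squares add up to the second derivative.

Factoring along a line is the standard way to handle a quadratic constraint [1, Section 9.6], and it is also the basis of hyperbolic barriers [4]. Comparing a constraint with its quadratic model is familiar from Jarre's relative Lipschitz condition [6]. Our contribution is to prove the test by applying the factorization to the Taylor polynomial of a general constraint. We claim no improvement on the constants of [3].

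The note is organized as follows. Section 2 contains the main result, Lemma 1, with its complete proof. In Section 3 we draw two further conclusions from that proof, and in Section 4 we return to the problem classes of [2].

## 2. The sufficient condition

We use the following definition from [2,8].

**Definition.** Let $\kappa\geqslant0$. A $C^3$ function $F$ on an open convex set is *$\kappa$-self-concordant* if, for every point $z$ of the set and every direction $h$, the function $\theta(t)=F(z+th)$ satisfies $\theta''(0)\geqslant0$ and

$$|\theta'''(0)|\leqslant2\kappa\,\theta''(0)^{3/2}.$$

The property is preserved when $\kappa$ is increased. Hence the next lemma contains [2, Lemma 2], where the constant is $1+\frac13\beta$.

**Lemma 1.** *Let $\mathcal F^0$ be an open convex subset of the positive orthant of $\mathbb R^n$, let $f\in C^3(\mathcal F^0)$ be convex, and let $\beta\geqslant0$. Suppose that*

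$$|\nabla^3f(x)[h,h,h]|\leqslant\beta\,h^{\mathrm T}\nabla^2f(x)h\,\sqrt{\sum_{i=1}^n\frac{h_i^2}{x_i^2}}\tag{1}$$

*for all $x\in\mathcal F^0$ and $h\in\mathbb R^n$. Then $\varphi$ on $\mathcal F^0$ and $\psi$ on $\{(\nu,x):x\in\mathcal F^0,\ \nu>f(x)\}$ are both $\big(1+\beta/(3\sqrt3)\big)$-self-concordant.*

**Proof.** Let $\theta(t)$ be either $\psi(\nu+th_0,x+th)$ or $\varphi(x+th)$. Put

$$y_i=h_i/x_i,\qquad c=\|y\|_2,\qquad d_2=h^{\mathrm T}\nabla^2f(x)h\geqslant0,\qquad d_3=\nabla^3f(x)[h,h,h],$$

so that (1) reads $|d_3|\leqslant\beta d_2c$. We claim that there are real numbers $u,v,\delta$ with $|\delta|\leqslant2\beta|uv|c$, and an affine function $\ell$, such that

$$\theta(t)=\ell(t)-\ln(1+ut)-\ln(1+vt)-\sum_{i=1}^n\ln(1+y_it)+\tfrac16\delta t^3+\mathrm o(t^3).\tag{2}$$

For $\psi$, let $g=\nu-f(x)>0$ and $\delta=d_3/g$. By Taylor's theorem, for some real $\alpha$,

$$\frac{\nu+th_0-f(x+th)}{g}=1+\alpha t-\frac{d_2}{2g}t^2-\tfrac16\delta t^3+\mathrm o(t^3).$$

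Since $\alpha^2+2d_2/g\geqslant0$, the first three terms factor as $(1+ut)(1+vt)$ with $u,v$ real and $2uv=-d_2/g$. The right-hand side thus equals $(1+ut)(1+vt)\big(1-\frac16\delta t^3+\mathrm o(t^3)\big)$, and taking logarithms gives (2).

For $\varphi$, take $u=-v=\sqrt{d_2/2}$ and $\delta=d_3$. Then (2) holds because $-\ln(1-u^2t^2)=\frac12d_2t^2+\mathrm O(t^4)$. In both cases the bound on $\delta$ is just (1), so the claim is proved.

As $-\ln(1+wt)=-wt+\frac12w^2t^2-\frac13w^3t^3+\mathrm O(t^4)$, we read off from (2) that

$$\theta''(0)=u^2+v^2+c^2=:r^2,\qquad\theta'''(0)=\delta-2\Big(u^3+v^3+\sum_{i=1}^ny_i^3\Big),\tag{3}$$

with $r\geqslant0$. The numbers $u,v,y_1,\dots,y_n$ are at most $r$ in absolute value and their squares add up to $r^2$. So the sum of their cubes is at most $r^3$ in absolute value. Moreover, $|uv|c\leqslant(r^2/3)^{3/2}$ by the arithmetic–geometric mean inequality. Hence

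$$|\theta'''(0)|\leqslant2r^3+2\beta|uv|c\leqslant2\Big(1+\frac{\beta}{3\sqrt3}\Big)r^3.\qquad\square$$

The two terms of the constant have separate origins. The term 1 is the constant of the barrier for linear constraints in (2). The other term pays for replacing $f$ by its quadratic model. In the notation of the Introduction we have $a^2=-2uv$ and $b=|u+v|$, so that $3a^2b+2b^3=2|u^3+v^3|$. This explains why the mixed term $3a^2b$ of the earlier proofs does not appear.

## 3. Two refinements

So far we have not used that $uv\leqslant0$. Doing so gives the constant 1 for $\beta\leqslant3$, which is known from [3,7]. In the variables $u,v,c$ it follows from a classical determinant inequality.

**Lemma 2.** *Under the assumptions of Lemma 1, $\varphi$ and $\psi$ are $\kappa$-self-concordant with $\kappa=1+\max\{0,\beta-3\}/(3\sqrt3)$.*

**Proof.** From (3), $uv\leqslant0$ and $|\sum y_i^3|\leqslant c^3$ we get

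$$\tfrac12|\theta'''(0)|\leqslant\big(|u^3+v^3|+c^3-3uvc\big)+\max\{0,\beta-3\}\,|uv|c.$$

Neither this bound nor $r$ changes if $(u,v)$ is replaced by $(-u,-v)$, so we may assume $u^3+v^3\geqslant0$. The expression in parentheses is then

$$u^3+v^3+c^3-3uvc=\det\begin{pmatrix}u&v&c\\c&u&v\\v&c&u\end{pmatrix}.$$

By Hadamard's inequality, a determinant is at most the product of the Euclidean lengths of its rows. Here that product is $r^3$. Finally, $|uv|c\leqslant r^3/(3\sqrt3)$ as before. $\square$

The proof of Lemma 1 also covers several constraints that share a single copy of the barrier for the orthant.

**Lemma 3.** *Let $f_1,\dots,f_m$ satisfy the assumptions of Lemma 1 with the same $\mathcal F^0$ and $\beta$. Then*

$$-\sum_{k=1}^m\ln\big(\nu_k-f_k(x)\big)-\sum_{i=1}^n\ln x_i$$

*is $\big(1+\beta/(3\sqrt3)\big)$-self-concordant on the set where $x\in\mathcal F^0$ and $\nu_k>f_k(x)$ for all $k$.*

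**Proof.** Factor each constraint as in Lemma 1, obtaining numbers $u_k,v_k,\delta_k$. Then (3) becomes

$$\theta''(0)=\|u\|_2^2+\|v\|_2^2+c^2=:r^2,\qquad\theta'''(0)=\sum_k\delta_k-2\Big(\sum_k(u_k^3+v_k^3)+\sum_iy_i^3\Big).$$

The sum of the cubes is again at most $r^3$ in absolute value. By the Cauchy–Schwarz and arithmetic–geometric mean inequalities,

$$\sum_k|\delta_k|\leqslant2\beta\|u\|_2\|v\|_2\,c\leqslant\frac{2\beta}{3\sqrt3}\,r^3.\qquad\square$$

## 4. Some classes of structured problems

For completeness we derive the applications in [2, Sections 3–6]; improved constants for these classes were obtained in [3]. We use three elementary rules:

- Condition (1) is unaffected by adding a linear term to $f$ or by dividing $f$ by a barrier parameter $\mu>0$.
- $\kappa$-self-concordance is preserved under affine substitutions. It is also preserved under sums, since $A^{3/2}+B^{3/2}\leqslant(A+B)^{3/2}$ for $A,B\geqslant0$.
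- Affine functions, and negative logarithms of positive affine functions, are 1-self-concordant.

Primes denote derivatives in the direction $h$, and $y_i=h_i/x_i$ as before.

*The dual geometric programming problem*

The inequality constraints are $x\geqslant0$. Apart from a linear term, the objective is a sum, over disjoint blocks of variables, of functions

$$f(x)=\sum x_i\ln x_i-s\ln s,\qquad s=\sum x_i.$$

**Lemma 4.** *The logarithmic barrier function of this problem is 1-self-concordant.*

**Proof.** It is enough to consider one block. With the weighted mean $\bar y=\sum x_iy_i/s$ we have

$$f''=\sum x_iy_i^2-s\bar y^2=\sum x_i(y_i-\bar y)^2,$$

$$-f'''=\sum x_iy_i^3-s\bar y^3=\sum x_i(y_i-\bar y)^2(y_i+2\bar y).$$

Since $|y_i+2\bar y|\leqslant3\|y\|_2$, the function $f$ is convex and satisfies (1) with $\beta=3$. Now apply Lemma 2. $\square$

*The extended entropy programming problem*

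Again the inequality constraints are $x\geqslant0$. The nonlinear part of the objective is $\sum g_i(x_i)$, with convex $g_i\in C^3(0,\infty)$ satisfying $|g_i'''(\xi)|\leqslant\kappa_ig_i''(\xi)/\xi$ for $\xi>0$. Because $|y_i|\leqslant\|y\|_2$, condition (1) holds with $\beta=\max_i\kappa_i$. Lemmas 1 and 2 therefore apply to the logarithmic barrier function with this $\beta$.

*The primal and dual $l_p$-programming problems*

Consider the reformulations [2, (19) and (21)]. Apart from affine terms and negative logarithms of affine functions, their barrier functions are

$$-\sum_i\ln(w_i^{\rho_i}-s_i)-\sum_i\ln w_i\tag{4}$$

for the primal problem, and

$$-\sum_k\sum_{i\in I_k}\ln\big(w_i^{\rho_i}z_k^{1-\rho_i}-s_i\big)-\sum_i\ln w_i-\sum_k\ln z_k\tag{5}$$

for the dual problem. Here the sets $I_k$ partition the indices $i$, and $0\leqslant\rho_i\leqslant1$.

**Lemma 5.** *The function (4) is 1-self-concordant, and the function (5) is $\frac32$-self-concordant.*

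**Proof.** Let $f(w,z)=-w^\rho z^{1-\rho}$ with $0\leqslant\rho\leqslant1$, and put $y_1=h_1/w$, $y_2=h_2/z$. Using $f'=f\cdot\big(\rho y_1+(1-\rho)y_2\big)$ and $y_j'=-y_j^2$, we find

$$f''=\rho(1-\rho)w^\rho z^{1-\rho}(y_1-y_2)^2,\qquad f'''=-\big((2-\rho)y_1+(1+\rho)y_2\big)f''.$$

Since $(2-\rho)^2+(1+\rho)^2\leqslant5$, the function $f$ is convex and satisfies (1) with $\beta=\sqrt5$. This remains true if we fix $z=1$, or if we regard $f$ as a function of additional positive variables.

For (4), apply Lemma 2 to each index $i$, with $\nu=-s_i$, and add. For (5), apply Lemma 3 with $\nu_i=-s_i$, and note that $1+\sqrt{5/27}<\frac32$. $\square$

This confirms the constants $\frac53$ and $2$ of [2, Lemmas 5 and 6], and repairs two details in the proof of the latter. The value $\beta=\sqrt2(1+\rho)$ used there is too small when $0<\rho<\frac12$. Also, adding the barriers of the individual constraints would produce $|I_k|$ copies of $-\ln z_k$, whereas (5) contains only one.
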